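\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}

\title{Thirty-Two Collinear Points in Genetic Linkage Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Hallgr\'{\i}msd\'ottir and Sturmfels states that, for almost all
penetrances, the affected sibling pair model for two unlinked loci is a
surface of degree $32$, cut out by the equations of its projections to
$3$-space. As in their proof, the model is taken to be Zariski closed in the
probability simplex. We give an elementary proof that can be checked by hand.
It rests on one example, in which a projection of the surface meets a line in
$32$ points. The same argument gives degree $k!\,4^k$ for $k$ unlinked loci
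and almost all penetrances.
\end{abstract}

\section{Introduction}

Two siblings with the same inherited disease tend to carry the same parental
chromosome segments near the genes responsible for it. Linkage analysis
locates those genes by measuring this excess sharing. At any locus the
siblings share $0$, $1$ or $2$ alleles \emph{identical by descent} (IBD), so
the sharing at two loci is described by a $3\times3$-table of probabilities
$z_{ij}$. The table depends on the frequencies $p_1,p_2$ of the two disease
alleles and on nine penetrances, or \emph{characteristics}, $f_{ij}$. When the
characteristics are fixed and the frequencies vary, it moves on an algebraic
variety in the simplex $\Delta_8$.

Hallgr\'{\i}msd\'ottir and Sturmfels \cite[Theorem 5]{HS} found that for almost
all characteristics this variety is a surface of degree $32$, defined by the
degree $32$ equations of its projections to $\PP^3$. Theirs is the only proof
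we know. It views the surface as a projection of a toric surface of degree
$32$ in $\PP^{24}$, excludes base points by a computation that is not
displayed, projects generically to $\PP^3$, and quotes the theorem on Chow
equations \cite[\S3.3]{DS}. Both projections must also be generically
one-to-one in order to preserve the degree (compare \cite[\S3]{Cox}). This is
left implicit, and for the first projection it is not automatic: in Section~5
we give characteristics with no base points and degree $8$.

The proof below replaces the computation and both birationality statements by
a single example. For the one-locus characteristics $(1,1,-1)$, the three
coordinates span the same space as
\[
1,\qquad p^2(1-p),\qquad p^3(1-p).
\]
From this we read off $2\cdot4\cdot4$ collinear points on a projection of the
corresponding two-locus surface. Counting monomials gives the matching upper
bound on the degree, and the example propagates to almost all characteristics
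because linear independence is an open condition. We use three textbook facts
about projective varieties, stated in Section~3, and no result of \cite{HS}.

Some of the ingredients are old. The factorization of multiplicative models
over the loci is familiar from Risch \cite{Risch} and appears in
\cite[\S6]{HS}. The way we separate a point from the surface is the classical
argument with cones \cite{Mum}, \cite[\S3.3]{DS}, which we write out in full.

Section~2 defines the model and works out the example. Section~3 finds the
$32$ points, and Section~4 deduces the theorem. Section~5 treats special
characteristics and any number of loci.

\section{Derivation of the Model}

We use the model of \cite{HS}. At one locus, the two parents carry four
alleles, each of which is a disease allele with probability $p$ and a normal
allele with probability $q$. Each sibling receives one of the two alleles of
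each parent. Of the $16$ resulting inheritance patterns, $4$, $8$ and $4$ have
IBD sharing $0$, $1$ and $2$. An \emph{event} $e$ is an inheritance pattern
together with the types of the four parental alleles. Let $\mathcal E_i$ be
the set of events with sharing $i$. Write $\kappa(e)$ and $\kappa'(e)$ for the
numbers of disease alleles in the two siblings, and put $w(e)=p^mq^{4-m}$,
where $m$ is the number of disease alleles in the parents.

Now take two unlinked loci, with parameters $(p_1,q_1)$ and $(p_2,q_2)$ and
corresponding weights $w_1,w_2$. The characteristic $f_{ij}$ is the risk of
disease for a person with $i$ disease alleles at the first locus and $j$ at
the second. The probabilities $z_{ij}$ that an affected pair has sharing
$(i,j)$ are proportional to
\begin{equation}\label{model}
\phi_{ij}\;=\;\sum_{e_1\in\mathcal E_i}\;\sum_{e_2\in\mathcal E_j}
f_{\kappa(e_1)\kappa(e_2)}\,f_{\kappa'(e_1)\kappa'(e_2)}\,w_1(e_1)\,w_2(e_2).
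\end{equation}
These are \emph{biquartics}, that is, forms of bidegree $(4,4)$ on the complex
surface $X=\PP^1\times\PP^1$. Their coefficients are polynomials in $f$, so we
may allow any $f\in\C^9$. Let $S\subset\PP^8$ be the Zariski closure of the
image of $\phi=(\phi_{ij})$.

For $f\in[0,1]^9$, the \emph{two-locus model} is $S\cap\Delta_8$, as in the
proof of \cite[Theorem 5]{HS}. That paper also uses the name for the subset of
distributions with $p_1=1-q_1$ and $p_2=1-q_2$ in $[0,1]$. This square of
parameters is Zariski dense in $X$, so every equation valid on that subset is
valid on $S\cap\Delta_8$. A description by equations therefore refers to the
latter set.

\begin{lem}\label{span}
Put $s=p+q$ and
\[
a=s\,p^2q,\qquad b=p^3q,\qquad c=s^4,
\]
and let $a_l,b_l,c_l$ denote these forms in the variables $(p_l,q_l)$. If
$f_{ij}=g_ig_j$ with $(g_0,g_1,g_2)=(1,1,-1)$, then the linear span of the
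$\phi_{ij}$ contains every product of one of $a_1,b_1,c_1$ with one of
$a_2,b_2,c_2$.
\end{lem}

\begin{proof}
Whenever $f_{ij}=g_ig_j$, the sum (\ref{model}) factors as
$\phi_{ij}=u_i(p_1,q_1)\,u_j(p_2,q_2)$, where
$u_i=\sum_{e\in\mathcal E_i}g_{\kappa(e)}g_{\kappa'(e)}w(e)$. Given the shared
alleles, the siblings are independent, and each parental allele that neither
sibling receives contributes a factor $s$. Hence
\begin{equation}\label{onelocus}
\begin{aligned}
u_0&=4\,(g_0q^2+2g_1pq+g_2p^2)^2,\\
u_1&=8s\,\bigl(q\,(g_0q+g_1p)^2+p\,(g_1q+g_2p)^2\bigr),\\
u_2&=4s^2\,(g_0^2q^2+2g_1^2pq+g_2^2p^2).
\end{aligned}
\end{equation}
For $g=(1,1,-1)$ this becomes
\begin{align*}
u_0/4&=(s^2-2p^2)^2=c-4a-4b,\\
u_1/8&=s\,\bigl(qs^2+p\,(s^2-4pq)\bigr)=c-4a,\\
u_2/4&=c.
\end{align*}
So $a,b,c$ are linear combinations of $u_0,u_1,u_2$.
\end{proof}

A negative penetrance has no biological meaning. It serves only to show that a
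Zariski open subset of $\C^9$ is nonempty, and any such subset contains almost
every point of $[0,1]^9$.

\section{Thirty-Two Points on a Line}

We use the following facts about an irreducible complex projective variety $Z$
of dimension $r$. See \cite[\S\S I.5--I.6]{Sha} for the first two and
\cite[\S\S I.2, I.7]{Har} for the third.

\begin{enumerate}
\item[(F1)] The image of $Z$ under a morphism is closed. For forms whose
coefficients are polynomials in some parameters, having no common zero on $Z$
is a Zariski open condition on the parameters.
\item[(F2)] Any $r$ linear forms have a common zero on $Z$, and there are
$r+1$ linear forms that have none.
\item[(F3)] The space of forms of degree $n$, modulo those vanishing on $Z$,
has dimension $h_Z(n)=\deg(Z)\,n^r/r!+O(n^{r-1})$. If $Z$ is a hypersurface,
its ideal is generated by one irreducible form of degree $\deg(Z)$.
\end{enumerate}

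\begin{lem}\label{upper}
If the biquartics $G_0,\dots,G_N$ have no common zero on $X$, then the image
$Y$ of $(G_0:\dots:G_N)$ is an irreducible surface of degree at most $32$.
\end{lem}

\begin{proof}
The image is closed, irreducible and of dimension at most two. Biquartics are
the linear forms on the surface $X$ in its embedding in $\PP^{24}$, so any two
of them have a common zero. Thus any two linear forms have a common zero on
$Y$, and $\dim Y=2$ by (F2). The number $h_Y(n)$ is the dimension of the span
of the monomials of degree $n$ in the $G_i$. These have bidegree $(4n,4n)$, so
$h_Y(n)\le(4n+1)^2$. Now apply (F3).
\end{proof}

Let $A$ be a complex $4\times9$-matrix. We call the pair $(f,A)$ \emph{good} if
the four biquartics $(G_0,\dots,G_3)^T=A\phi$ have no common zero on $X$ and
their image $Y\subset\PP^3$ has degree $32$.

\begin{prop}\label{good}
The good pairs form a nonempty Zariski open subset of
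$\C^9\times\C^{4\times9}$.
\end{prop}

\begin{proof}
Having no common zero is an open condition by (F1). Suppose it holds. By
Lemma~\ref{upper}, $Y$ has degree $32$ exactly when no nonzero form of degree
$31$ vanishes on it, that is, when the monomials of degree $31$ in
$G_0,\dots,G_3$ are linearly independent. This is the nonvanishing of some
maximal minor of a matrix of polynomials in $(f,A)$, so it is open too.

It remains to find one good pair. Take $f$ as in Lemma~\ref{span}, and choose
the first three rows of $A$ so that
\[
G_0+G_1T+G_2T^2\;=\;(c_1+b_1T)(c_2+b_2T),
\]
where $T$ is an indeterminate. Since $b$ and $c$ have no common zero on
$\PP^1$, the right side is a nonzero polynomial in $T$ at every point of $X$.
So $G_0,G_1,G_2$ have no common zero. Whatever the fourth row is, $Y$ is
therefore a surface that misses the point $(0:0:0:1)$.

Set $(p,q)=(x,1-x)$ at each locus, so that
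\[
c=1,\qquad a(x)=x^2(1-x),\qquad b(x)=x\,a(x).
\]
The critical values of the quartic $b(x)$ are $0$ and $27/256$, so each of the
equations $b(x)=1$ and $b(x)=2$ has four distinct roots. Hence there are
$2\cdot4\cdot4=32$ points $(x_1,x_2)$ with
\[
\{b(x_1),b(x_2)\}=\{1,2\},
\]
and at all of them $(G_0,G_1,G_2)=(1,3,2)$. The biquartics $a_1c_2$, $b_1c_2$,
$c_1a_2$, $c_1b_2$ together distinguish these points, because
$x_l=b(x_l)/a(x_l)$. So a linear combination of these four, chosen outside
finitely many hyperplanes, takes $32$ distinct values at them. Let $G_3$ be
such a combination.

Now $Y$ contains $32$ distinct points $(1:3:2:t)$. They lie on a line through
$(0:0:0:1)$, and this line is not contained in $Y$. Hence $\deg Y\ge32$, and
equality holds by Lemma~\ref{upper}.
\end{proof}

\section{The Surface of Degree 32 and Its Invariants}

For a good pair $(f,A)$, let $P_A$ be the irreducible equation of
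$Y\subset\PP^3$, and put
\[
Q_A(z)\;=\;P_A(Az).
\]
The matrix $A$ has rank four, because $Y$ lies in no plane. So $Q_A$ is an
irreducible form of degree $32$ in the nine unknowns $z_{ij}$. It is the
polynomial obtained by projecting with $A$.

\begin{thm}[{\cite[Theorem 5]{HS}}]\label{main}
For all $f$ in a nonempty Zariski open set $\Omega\subset\C^9$, and hence for
almost all $f\in[0,1]^9$, the following hold.
\begin{enumerate}
\item[(a)] $S$ is an irreducible surface of degree $32$, and so is its image in
$\PP^3$ under a generic $4\times9$-matrix $A$.
\item[(b)] $S$ is the common zero set of the degree $32$ polynomials $Q_A$,
where $(f,A)$ is good. Real matrices $A$ suffice.
\item[(c)] If $f\in[0,1]^9$, then the two-locus model $S\cap\Delta_8$ is
two-dimensional, has Zariski closure $S$, and is the common zero set of these
polynomials in $\Delta_8$.
\end{enumerate}
\end{thm}

\begin{proof}
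Fix a good pair $(f^*,A^*)$ and let $\Omega$ be the set of $f$ for which
$(f,A^*)$ is good. By Proposition~\ref{good}, $\Omega$ is nonempty and open,
and for $f\in\Omega$ so is the set $U_f$ of all $A$ with $(f,A)$ good.

(a) Let $A\in U_f$. The entries of $A\phi$ have no common zero, so neither do
those of $\phi$. By Lemma~\ref{upper}, $S=\phi(X)$ is an irreducible surface of
degree at most $32$. Its image $A(S)=Y$ has degree $32$. Monomials in the
entries of $A\phi$ are linear combinations of monomials of the same degree in
the $\phi_{ij}$, so $h_Y(n)\le h_S(n)$. Therefore $\deg S=32$.

(b) Every $Q_A$ vanishes on $S$. Let $y\in\C^9$ represent a point outside $S$,
and let $J\subset\PP^8$ be the closure of the union of the lines joining it to
the points of $S$. Then $\dim J\le3$. By (F1) and (F2), the matrices $A$ whose
four rows have no common zero on $J$ form a nonempty open set. Its
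intersection with $U_f$ is again nonempty and open, so it contains a real
matrix $A$. We have $Ay\ne0$. If $Q_A(y)=0$, then $Ay=Av$ for some vector $v$
representing a point of $S$. But then $y-v$ represents a point of $J$ in the
kernel of $A$, which is impossible. So $Q_A(y)\neq0$.

(c) On the square of parameters, the $\phi_{ij}$ are nonnegative and not all
zero. The square thus maps into $S\cap\Delta_8$, and its image is Zariski dense
in $S$. A semialgebraic set has the same dimension as its Zariski closure
\cite[\S2.8]{BCR}, so $S\cap\Delta_8$ is two-dimensional. The last claim
follows from (b).
\end{proof}

\section{Special Characteristics and More Loci}

The absence of base points does not by itself force degree $32$. Take
$f_{ij}=g_ig_j$ with $g=(1,0,1)$, and write $\sigma=s^2$ and $\tau=pq$. Then
(\ref{onelocus}) gives
\[
u_0=4(\sigma-2\tau)^2,\qquad u_1=8\sigma(\sigma-3\tau),\qquad
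u_2=4\sigma(\sigma-2\tau).
\]
These span the quadratic forms in $\sigma$ and $\tau$, and $\sigma,\tau$ have
no common zero on $\PP^1$. So $\phi$ has no base points, yet
$h_S(n)=(2n+1)^2$ and $S$ has degree $8$. The $32$ collinear points rule out
such a collapse for general $f$. The irreducible $32\times32$-determinant
computed by machine in \cite[\S6]{HS} could serve the same purpose, and
Proposition~\ref{good} makes that computation unnecessary for the theorem.

For $k$ unlinked loci, the sum (\ref{model}) runs over $k$-tuples of events and
$f$ has $3^k$ entries. This gives $3^k$ forms of multidegree $(4,\dots,4)$ on
$X=(\PP^1)^k$. Let $S\subset\PP^{3^k-1}$ be the closure of their image.
Invariants of degree $k!\,4^k$ are announced at the end of \cite[\S5]{HS}. Our
example works for all $k$ at once.

\begin{thm}
Let $k\ge1$. For all $f$ in a nonempty Zariski open subset of $\C^{3^k}$, the
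variety $S$ has dimension $k$ and degree $d=k!\,4^k$. It is the common zero
set of the degree $d$ polynomials obtained from its generic projections to
$\PP^{k+1}$.
\end{thm}

\begin{proof}
In Lemma~\ref{upper}, any $k$ forms have a common zero and
$h_Y(n)\le(4n+1)^k$, so the image has dimension $k$ and degree at most $d$.
Define good pairs using $(k+2)\times3^k$-matrices and degree $d$. They form an
open set as before, with $d-1$ in place of $31$.

To find one, take $f_{i_1\cdots i_k}=g_{i_1}\cdots g_{i_k}$ with $g=(1,1,-1)$.
The coordinates factor as in Lemma~\ref{span}, so their span contains every
product with one factor $a_l$, $b_l$ or $c_l$ for each locus $l$. Let
$G_0,\dots,G_k$ be the coefficients of $\prod_{l=1}^k(c_l+b_lT)$. They have no
common zero, and they are constant on the $d$ points at which
$(b(x_1),\dots,b(x_k))$ is a permutation of $(1,\dots,k)$. Let $G_{k+1}$
homogenize a linear combination of the $a(x_l)$ and $b(x_l)$ that takes
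distinct values at these points. The hypersurface $Y\subset\PP^{k+1}$ then
contains $d$ points of a line through $(0:\dots:0:1)\notin Y$, so the pair is
good.

Parts (a) and (b) of the proof of Theorem~\ref{main} now apply, with
$\dim J\le k+1$.
\end{proof}

\end{document}
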